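\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of SFO Learnability via the Inverse Hilbert Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Spectral Filtering Operator (SFO) models a PDE solution operator as a convolution whose kernel is spanned by the leading eigenvectors of the Hilbert matrix. Its main guarantee, due to Koren, Moschopoulos, Radinsky and Hazan, is that $\widetilde O(\log(1/\varepsilon))$ modes approximate the inverse of a stable three-point stencil to accuracy $\varepsilon$. The existing argument computes the Green's kernel and invokes a spectral filtering lemma, which in turn rests on Zolotarev's rational approximation theory. We give a one-page proof that uses two geometric series and the orthogonality of the Legendre polynomials. It bounds the operator norm, has explicit constants, and applies to every sufficiently long filter window.
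\end{abstract}

\section{Introduction}
Discretizing a linear PDE with constant coefficients gives a local stencil, and solving the PDE amounts to inverting that stencil. The inverse is a convolution with a nonlocal kernel. The SFO of Koren et al.~\cite{sfo} represents such kernels in the Universal Spectral Basis (USB), the eigenbasis of the Hilbert matrix $H$. Their Theorem~A.1 states that logarithmically many modes suffice for stable three-point stencils.

The difficulty is that the modes have no convenient formula. The argument in~\cite{sfo} therefore passes through linear dynamical systems (LDS). It decouples the stencil, solves a recurrence to write the Green's kernel as a sum of geometric sequences, and quotes a lemma of Hazan, Singh and Zhang~\cite{hsz} on such sequences. That lemma depends on the eigenvalue bounds of Beckermann and Townsend~\cite{bt}.

In this work, we look at $H^{-1}$ instead. If $Q$ projects onto the modes after the first $L$, and $\lambda_{L+1}$ is the largest of their eigenvalues, then
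\[
Q\preceq\lambda_{L+1}H^{-1}.
\]
Although $H^{-1}$ has exponentially large entries, its first diagonal entries are only polynomially large. The leading modes thus capture \emph{every} short kernel, and a Neumann series shows that the inverse stencil is close to a short kernel. The Green's kernel never has to be computed.

Our contributions are as follows:
\begin{enumerate}
\item We prove Theorem~A.1 of~\cite{sfo} from first principles, including the eigenvalue decay that it needs.
\item We treat both signs of the off-diagonal coefficient at once. One of the signs falls outside the lemma quoted in~\cite{sfo}.
\item We show that the same proof covers all invertible even stencils, and that its lemmas also handle diffusive stencils near marginal stability.
\end{enumerate}

\section{Related Work}
We know of no proof of the theorem other than the argument in~\cite{sfo}. The relevant earlier work falls into four groups.

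\textbf{Spectral Filtering.}
Lemma~4.1 of~\cite{hsz} approximates geometric sequences with ratio in $[0,1]$ by the top eigenvectors of a Hankel matrix. A version for the Hilbert matrix is sketched in Appendix~A.2.1 of that paper. Negative ratios are usually handled by adding sign-alternated filters~\cite{hsz,galanti}, which the SFO kernel does not contain. We use neither the lemma nor additional filters.

\textbf{Inverses of Banded Operators.}
Approximating the inverse of a banded operator by a polynomial in it is the method of Demko, Moss and Smith~\cite{dms}. A Neumann series also appears in~\cite{sfo}, where it serves only to prove invertibility. We use its partial sums as the approximation.

\textbf{Eigenvalue Decay.}
Beckermann and Townsend~\cite{bt} bound Hankel spectra by Zolotarev numbers. Taylor expansion on dyadic blocks is an older source of low rank, familiar from the fast multipole method~\cite{gr}. Kapralov, Musco and Sheth~\cite{kms} apply a related bucketing to all positive semidefinite Hankel matrices. Our Lemma~\ref{lem:decay} is the simplest instance of this technique.

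\textbf{The Inverse Hilbert Matrix.}
The factorization of $H^{-1}$ through Legendre coefficients is classical; see Berg~\cite[Thm.~2.1 and Sec.~4]{berg}. The inequality $Q\preceq\lambda_{L+1}H^{-1}$ is the usual error bound for spectral cutoff in regularization theory~\cite{ehn}.

Each ingredient is therefore known. What we add is their combination, which removes the LDS step from the proof.

\section{Background}
\subsection{Universal Spectral Basis (USB)}
Fix a window length $n\ge1$. The Hilbert matrix
\[
H_{ij}=\frac1{i+j+1}=\int_0^1x^ix^j\,dx,\qquad 0\le i,j<n,
\]
is the Gram matrix of the monomials, so it is positive definite. The USB modes are its orthonormal eigenvectors $\phi_1,\dots,\phi_n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.

\subsection{The Spectral Filtering Operator (SFO)}
Let $S$ be the shift $(Su)[i]=u[i-1]$ on $\ell_2(\mathbb Z;\mathbb R^d)$. As in Appendix~A of~\cite{sfo}, an even kernel is expanded on the nonnegative lags of a finite centered window. An \emph{SFO operator} with window $n$ and $L\le n$ modes is thus
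\begin{equation}\label{eq:sfo}
M_L=\sum_{|s|<n}\Big(\sum_{l=1}^L\Theta_l\,\phi_l[\,|s|\,]\Big)S^s,
\qquad \Theta_l\in\mathbb R^{d\times d}.
\end{equation}

\subsection{Legendre Polynomials}
The Legendre polynomials on $[0,1]$ satisfy~\cite{szego}
\begin{equation}\label{eq:legendre}
P_i(x)=\sum_{t=0}^i(-1)^t\binom it\binom{i+t}t x^t,
\qquad \int_0^1P_iP_j\,dx=\frac{\delta_{ij}}{2i+1}.
\end{equation}
This is the only quoted fact in the proof of the main theorem.

\section{Theory: Learnability from Short Kernels}
\subsection{Main theorem}

\begin{theorem}[Learnability of stable three-point stencils]\label{thm:main}
Let $A=A_0+A_1(S+S^{-1})$, where $A_0,A_1\in\mathbb R^{d\times d}$ are symmetric and commute. Suppose that their paired eigenvalues satisfy $a_j>2|b_j|$ for all $j$. Then $A$ is invertible. Moreover, for each $\varepsilon>0$ there is an integer $m=O(\log(1/\varepsilon))$ such that every window $n\ge m$ admits an SFO operator with
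\[
\|A^{-1}-M_L\|\le\varepsilon,
\qquad
L=\min\big\{n,\ 11\,m\,\lceil\log_2(n+1)\rceil^2\big\}.
\]
\end{theorem}

The statement in~\cite{sfo} leaves the window unspecified, and Theorem~\ref{thm:main} gives it under either reading. If the window may be chosen, then $n=m$ gives $L=O(\log(1/\varepsilon))$. This case needs only Lemma~\ref{lem:short}, because all modes are kept (compare the warm-up in~\cite[Sec.~2.3]{hsz}). If a long window is prescribed, then $L=\widetilde O(\log(1/\varepsilon))$, where the tilde hides powers of $\log n$, as it does in~\cite{hsz}. Appendix~\ref{app:window} shows that some dependence on $n$ is then unavoidable.

\subsection{Examples}
Both signs of $b_j$ occur in practice.
\begin{itemize}
\item Central differences for $-u''+u$ with mesh size $h$ give $a=1+2h^{-2}$ and $b=-h^{-2}$. The Green's kernel is geometric with ratio in $(0,1)$.
\item The mass matrix of linear finite elements is a multiple of the stencil with $a=4$ and $b=1$. The ratio is now $\sqrt3-2<0$, outside the range of~\cite[Lem.~4.1]{hsz}.
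\end{itemize}

\subsection{Proof idea}
\paragraph{Step 1: Stability implies a short kernel.}
Up to error $\varepsilon/2$, the inverse involves only lags below $m$.

\paragraph{Step 2: Dyadic blocks imply eigenvalue decay.}
The rows of $H$ split into about $\log_2n$ blocks, each of nearly low rank.

\paragraph{Step 3: Eigenvalue decay implies that short lags are captured.}
The squared projection error at lag $t$ is at most $\lambda_{L+1}(H^{-1})_{tt}$, and \eqref{eq:legendre} bounds this entry.

\subsection{Setup and Notation}
Norms of vectors are Euclidean, and norms of matrices and operators are operator norms. Put
\[
q=\max\Big\{\frac12,\ \max_j\frac{2|b_j|}{a_j}\Big\}<1,
\qquad
\gamma=\frac1{(1-q)\min_ja_j},
\qquad
J=\lceil\log_2(n+1)\rceil,
\]
so that $n<2^J$. Let $m$ be the least positive integer with $\gamma q^m\le\varepsilon/2$. Write $e_0,\dots,e_{n-1}$ for the standard basis of $\mathbb R^n$, and $Q=\sum_{l>L}\phi_l\phi_l^\top$.

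A summable kernel $K:\mathbb Z\to\mathbb R^{d\times d}$ defines the convolution $T_K=\sum_tK[t]S^t$. Testing on inputs supported at one site, and using the triangle inequality, we have
\begin{equation}\label{eq:norms}
\max_t\|K[t]\|\le\|T_K\|\le\sum_t\|K[t]\|.
\end{equation}

\subsection{Lemma 1: Stability implies a short kernel}
\begin{lemma}\label{lem:short}
The operator $A$ is invertible, and there is an even kernel $K$, supported on $|t|<m$, with $\|K[t]\|\le\gamma$ and $\|A^{-1}-T_K\|\le\varepsilon/2$.
\end{lemma}
\begin{proof}
Write $A=A_0(I-B)$ with $B=-A_0^{-1}A_1(S+S^{-1})$. Since $A_0$ and $A_1$ share an orthonormal eigenbasis, $\|B\|\le q$. Hence $A^{-1}=\sum_{p\ge0}B^pA_0^{-1}$. The terms with $p<m$ form a polynomial of degree less than $m$ in $S+S^{-1}$, so their sum is $T_K$ with $K$ even and supported on $|t|<m$. This sum has norm at most $\gamma$, which bounds each $K[t]$ by \eqref{eq:norms}. The remainder has norm at most $\gamma q^m\le\varepsilon/2$.
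\end{proof}

\subsection{Lemma 2: Dyadic blocks imply eigenvalue decay}
\begin{lemma}\label{lem:decay}
If $k$ is a positive integer and $L=kJ<n$, then $\lambda_{L+1}\le n2^{-k}$.
\end{lemma}
\begin{proof}
Group the rows $i$ of $H$ by the number $c\in\{2,4,\dots,2^J\}$ with $c/2\le i+1<c$. Then $z=(c-i-1)/(c+j)$ lies in $[0,\frac12]$, and
\[
H_{ij}=\frac1{(c+j)(1-z)}=\sum_{p=0}^{k-1}\frac{(c-i-1)^p}{(c+j)^{p+1}}+z^kH_{ij}.
\]
On each of the $J$ groups, the sum over $p$ defines a matrix of rank at most $k$. Thus $H=R+E$ with $\operatorname{rank}R\le L$ and $|E_{ij}|\le2^{-k}$. Some unit vector $v$ in the span of $\phi_1,\dots,\phi_{L+1}$ has $Rv=0$, and so $\lambda_{L+1}\le v^\top Hv=v^\top Ev\le n2^{-k}$.
\end{proof}

\subsection{Lemma 3: Eigenvalue decay implies that short lags are captured}
\begin{lemma}\label{lem:lags}
If $L<n$ and $0\le t<n$, then $\|Qe_t\|\le n^{2t+1}\sqrt{\lambda_{L+1}}$.
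\end{lemma}
\begin{proof}
Let $C$ be the $n\times n$ matrix whose row $i$ lists the coefficients of $\sqrt{2i+1}\,P_i$, for $0\le i<n$. Orthogonality says that $CHC^\top=I$, so $H^{-1}=C^\top C$. For every $y\in\mathbb R^n$,
\begin{equation}\label{eq:key}
\|Qy\|^2=\sum_{l>L}\langle y,\phi_l\rangle^2
\le\lambda_{L+1}\sum_{l=1}^n\frac{\langle y,\phi_l\rangle^2}{\lambda_l}
=\lambda_{L+1}\|Cy\|^2.
\end{equation}
Take $y=e_t$. Since $\binom it\le\binom{i+t}t\le(i+1)^t\le n^t$, we get $\|Ce_t\|^2\le n^{4t}\sum_{i<n}(2i+1)=n^{4t+2}$.
\end{proof}

It remains to project the short kernel onto the leading modes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Lemma~\ref{lem:short}, and set $\Theta_l=\sum_{t=0}^{m-1}K[t]\,\phi_l[t]$ in \eqref{eq:sfo}. Since $\sum_{l\le L}\phi_l\phi_l^\top=I-Q$, the kernel of $T_K-M_L$ equals $\sum_{t=0}^{m-1}K[t]\,Q_{|s|,t}$ at each lag $|s|<n$, and vanishes elsewhere. By \eqref{eq:norms},
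\begin{equation}\label{eq:error}
\|T_K-M_L\|\le2n\gamma\sum_{t=0}^{m-1}\|Qe_t\|.
\end{equation}
If $L=n$, this is zero. Otherwise $L=kJ$ with $k=11mJ$. Using Lemmas~\ref{lem:decay} and~\ref{lem:lags} and $m\le n<2^J$, we bound \eqref{eq:error} by
\[
2\gamma\,n^{2m+3/2}\,2^{-k/2}
\le\gamma\,2^{9mJ/2}\,2^{-11mJ/2}
\le\gamma2^{-m}\le\gamma q^m\le\varepsilon/2.
\]
Adding the error from Lemma~\ref{lem:short} gives $\|A^{-1}-M_L\|\le\varepsilon$.
\end{proof}

The proof is now complete. The following remarks and the appendix go beyond the theorem.

\paragraph{Remark (Wider Stencils).}
Koren et al.\ suggest treating other stencils by finding an LDS structure for them. This is not needed. Let $A=\sum_{|s|\le w}A_{|s|}S^s$ be invertible, with $w\ge1$ and arbitrary real $d\times d$ coefficients. Then $B=I-A^*A/\|A\|^2$ has norm less than $1$, and
\[
A^{-1}=\sum_{p\ge0}B^pA^*/\|A\|^2.
\]
Define $m$ as before from $q=\max\{\frac12,\|B\|\}$ and $\gamma=1/((1-q)\|A\|)$. Adjoints and products preserve evenness, so the first $m$ terms have an even kernel supported on $|t|<2wm$. The proof above gives the conclusion of Theorem~\ref{thm:main} with $2wm$ in place of $m$.

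\paragraph{Remark (Marginal Stability).}
The integer $m$ grows as $q\to1$. If all $b_j\le0$, which is the case of nonnegative ratios, then \eqref{eq:key} gives a mode count that depends only logarithmically on $\gamma$.

In a common eigenbasis it suffices to treat one pair $(a,b)$. Let $r\in[0,1)$ be the root of $br^2+ar+b$, and put $g[t]=r^{|t|}/(a+2br)$. Substitution shows that $Ag$ is the unit impulse at $0$. Hence $A^{-1}=T_g$ and $\sum_tg[t]=1/(a+2b)\le\gamma$. In particular, the lags $|t|\ge n$ contribute at most $2\gamma r^n$.

For $y=(g[0],\dots,g[n-1])$ we have $(Cy)_i=g[0]\sqrt{2i+1}\,P_i(r)$. Since $|P_i|\le1$ on $[0,1]$~\cite{szego}, it follows that $\|Cy\|\le\gamma n$. Take $\Theta_l=\langle y,\phi_l\rangle$ and $L=\min\{n,kJ\}$. Then \eqref{eq:norms}, \eqref{eq:key} and Lemma~\ref{lem:decay} give
\[
\|A^{-1}-M_L\|\le2\gamma r^n+2\sqrt n\,\|Qy\|\le2\gamma\big(r^n+n^22^{-k/2}\big).
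\]
Whenever the window is long enough that $4\gamma r^n\le\varepsilon$, it therefore suffices to keep $O(\log n\,\log(n\gamma/\varepsilon))$ modes, with an absolute implied constant.

\section{Conclusion}
The SFO guarantee follows from two facts: the inverse of a stable stencil is nearly a short convolution, and the leading Hilbert modes nearly span all short kernels. Both have elementary proofs, and neither involves a dynamical system.

One limitation is that our constants are crude, so they do not explain the small mode counts used in practice. Like the original theorem, ours concerns approximation on the infinite one-dimensional grid, and it does not address boundaries or training.

\appendix
\section{Dependence on the Window}\label{app:window}

\textbf{A sharper rate.}
For nonnegative ratios, spectral filtering uses $O(\log n\,\log(n/\varepsilon))$ modes~\cite[Thm.~3]{hsz}. A standard truncation and rescaling in Lemma~\ref{lem:lags} gives this rate for every stencil in Theorem~\ref{thm:main}.

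Put $N=2(5m+J)$ and $L=(8N+J)J$. We may assume $L<n$, since otherwise we keep all $n$ modes. Let $v$ be a unit vector in the range of $Q$, padded with zeros, and let $F(x)=\sum_iv_ix^i$. By Lemma~\ref{lem:decay}, $\int_0^1F^2=v^\top Hv\le16^{-2N}$. The polynomial $f(x)=\sum_{i<N}v_i(x/16)^i$ differs from $F(x/16)$ by at most $2\cdot16^{-N}$ on $[0,1]$, so $\|f\|_{L^2[0,1]}\le(4+2)\,16^{-N}$.

The coefficients of $P_0,\dots,P_{N-1}$ are at most $8^N$ in absolute value. Expanding $f$ in these polynomials and applying Cauchy--Schwarz gives, for $0\le t<m$,
\[
16^{-t}|v_t|\le N8^N\|f\|_{L^2[0,1]}\le6N2^{-N}.
\]
Maximizing over $v$ yields $\|Qe_t\|\le6N16^t2^{-N}$. Since $N\le2^{N/2}$, the error \eqref{eq:error} is at most $\gamma nN16^m2^{-N}\le\gamma2^{-m}\le\varepsilon/2$. Thus $(80m+17J)J$ modes suffice.

\textbf{No fixed number of modes serves all windows.}
The infinite Hilbert matrix $H^{(\infty)}$ is bounded on $\ell_2$ and has no eigenvalues~\cite{magnus}. Fix $L$ and let $n\to\infty$. For $l\le L$, every weak limit point $\phi$ of the zero-padded modes $\phi_l$ satisfies $H^{(\infty)}\phi=\lambda\phi$ for some $\lambda$, so $\phi=0$. Hence $\phi_l[0]\to0$.

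Applying $M_L$ to an input supported at one site, and using orthonormality of the modes, gives $\|\Theta_l\|\le\|M_L\|$. For any bounded sequence of operators $M_L$, the kernel at lag zero therefore tends to $0$. The kernel of $A^{-1}$ at lag zero is nonzero, because $A^{-1}$ is positive definite. So for small $\varepsilon$, the number of modes required tends to infinity with $n$.

\end{document}
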